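\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textsc{Causal Parameters Robust to Endogeneity and Measurement Error in Triangular Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear model, one instrument corrects for both structural endogeneity and measurement error. We characterize the causal parameters for which this remains true in the nonparametric triangular model with an unrestricted outcome equation. The error is classical, its distribution is unknown, and its variance obeys a bound that can be arbitrarily small. We assume a monotone scalar instrument and a condition on the first stage that holds, for example, when the actual error is Laplace or logistic. Given the first stage, a Lipschitz functional of the conditional average effects is point identified if and only if it depends only on the reduced form and on comparisons between instrument values that move the distribution of the regressor by a pure shift. When there are no such values, the identified weighted averages of effects are, up to scale, the linear IV estimands. We also characterize the estimands with bounded weights on the outcome that never report a spurious effect, and we give results for Gaussian errors and for additive first stages.
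\end{abstract}

\section{Introduction}

Control variable methods are a standard way of handling an endogenous regressor in a nonlinear model. They deliver much more than linear instrumental variable (IV) regression does. Linear IV gives one weighted average of causal effects for each pair of instrument values (Angrist and Imbens, 1995; Angrist, Graddy, and Imbens, 2000). A control variable gives a separate average effect at each rank of the first stage unobservable, with no restriction on the outcome equation (Blundell and Powell, 2003; Imbens and Newey, 2009).

The regressor is often mismeasured as well. Classical measurement error leaves linear IV unchanged. Evdokimov, Kalnina, and Zeleneev (2024), hereafter EKZ, show that nonlinear models are different. In IV-Probit and IV-Tobit the coefficients remain identified, but the partial effects can only be bounded, because the data do not reveal how much of the endogeneity comes from mismeasurement.

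Their finding raises a general question. Which causal parameters can be learned without knowing how the endogeneity divides between its two sources? This paper answers the question for the nonparametric triangular model. We consider Lipschitz functionals, linear or not, of the rank-specific average effects. The researcher knows that the error is classical and knows a positive bound on its variance, but does not know its distribution.

Our main result, Proposition~\ref{p:main}, assumes a monotone scalar instrument and a first stage that is compatible with a sufficiently rich compound Poisson error. The latter condition holds if the actual error is Laplace or logistic. The result says that two kinds of information about the outcome survive, and no others. One is the reduced form. The other consists of control variable comparisons between instrument values at which the distributions of the regressor are translates of each other. In the additive first stage used by EKZ, all instrument values are of this kind. If instead the dispersion of the regressor differs at every value of the instrument, none are. Every identified parameter can then be computed from one sample of the outcome and the instrument and another of the regressor and the instrument. This is so however small the variance bound is.

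The same analysis applies to estimands that place bounded weights on the outcome, and here the instrument can be a vector and need not be monotone. We find exactly which of them vanish whenever there is no causal effect. Any other such estimand with mean zero weights has the wrong sign in some Probit model.

Knowing that the error is Gaussian helps little. With a monotone instrument taking $J+1$ values, no two of which are related by a shift, all identified parameters are functions of at most $J^2$ moments. For a binary instrument only the Wald estimand remains. We also study a binary instrument with an additive first stage and Gaussian errors. There we find all convex averages of effects that are identified when the weights may not refer to the error. They are mixtures of exponentially tilted averages and have a closed form.

Schennach (2007) and Hu and Schennach (2008) use instruments to correct nonlinear models for measurement error when the true regressor is exogenous. When it is endogenous, Song, Schennach, and White (2015) use repeated measurements, Adusumilli and Otsu (2018) use deconvolution, and Hu, Shiu, and Woutersen (2016) identify ratios of partial effects in index models. These papers give sufficient conditions for identification. The closest negative result is Kasy (2011), who shows that a valid control function generally does not exist when first stage heterogeneity is multidimensional. Measurement error adds such a dimension, though in a very restricted way, and the failure of one method does not determine what other methods can identify. Navjeevan, Pinto, and Santos (2023) and Goff (2024) characterize identified parameters for correctly measured discrete treatments. Like Goff, we require identification for every outcome model. The requirement that an estimand vanish when there is no effect is in the spirit of the sharp zero consistency of Andrews et al.\ (2025).

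Section~\ref{s:model} sets up the model and Section~\ref{s:analysis} gives the main results. Section~\ref{s:gauss} treats Gaussian errors. Section~\ref{s:ape} considers average partial effects and the additive first stage, and Section~\ref{s:num} gives an illustration. The Appendix contains the proofs.

\section{The Model}\label{s:model}

We observe $(Y,X,Z)$, where
\begin{equation}\label{e:model}
Y=g(X^*,U),\qquad X^*=Q^*(Z,V),\qquad X=X^*+\varepsilon .
\end{equation}
Here $V$ is uniform on $(0,1)$, and $Q^*(z,\cdot)$ is the quantile function of an absolutely continuous distribution $F^*_z$. The instrument $Z$ is a random vector independent of $(U,V)$. The function $g$, the dimension of $U$, and the dependence between $U$ and $V$ are unrestricted. Other covariates can be conditioned on throughout.

The outcome is integrable. It takes values in a known set, which is $\{0,1\}$ as in Probit, $[0,\infty)$ as in Tobit, or $\R$. Let $I$ be the convex hull of this set.

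The error $\varepsilon$ is independent of $(U,V,Z)$. Its distribution $\mu$ has mean zero, variance at most a known $\bar\sigma^2>0$, and a characteristic function without zeros. The point mass $\mu=\delta_0$ is allowed. A \emph{structure} is a choice of $g$, the distribution of $(U,V)$, $F^*$, and $\mu$.

We hold fixed the distribution of $Z$ and the observed first stage $F_z(x)=\mathrm P(X\le x\mid Z=z)$, and we consider only structures that generate them. Call $\mu$ \emph{compatible} if it belongs to such a structure. Since $F_z=\mu*F_z^*$, a compatible $\mu$ determines the latent first stage. We denote it by $F^\mu_z$ and its quantile function by $Q^\mu(z,\cdot)$.

\paragraph{Causal Parameters} Let
\[
m(z,v)=\E\left[g(Q^*(z,v),U)\mid V=v\right].
\]
The difference $m(z',v)-m(z,v)$ is the average effect, among individuals of rank $v$, of moving the regressor from $Q^*(z,v)$ to $Q^*(z',v)$. We regard $m$ as an element of the space $L^1$ with norm $\|m\|=\E|m(Z,V)|$. For bounded $\omega$ we write $\langle\omega,m\rangle=\E[\omega(Z,V)m(Z,V)]$.

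A \emph{causal parameter} is a real number $\beta_\mu(m)$ that does not change when a function of $v$ alone is added to $m$. Thus it depends on the outcome equation only through the effects. It can depend on $\mu$, and hence on the latent first stage, in any way. Write $\beta_0$ for the case $\mu=\delta_0$. The parameter is \emph{regular} if, for some $L$,
\[
|\beta_0(m)-\beta_0(m')|\le L\|m-m'\|\quad\text{for all }m,m'.
\]
It is \emph{identified} if any two structures with the same distribution of $(Y,X,Z)$ give it the same value.

The leading regular parameters are the \emph{weighted contrasts} $\langle\omega_\mu,m\rangle$, where $\omega_\mu$ is bounded and $\E[\omega_\mu(Z,v)]=0$ for every $v$. With a binary instrument and $d(v)=m(1,v)-m(0,v)$, they include the average of $d$ over any range of ranks. Nonlinear examples are the gain from targeting by rank, $\int\max(d,0)$, and the dispersion of effects, $\int|d-\int d|$. If $\mu$ were known, $m$ could be recovered by deconvolution, and all of these parameters would be identified.

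\section{Analysis of the Model}\label{s:analysis}

The control variable available to the researcher is $R=F_Z(X)$. It is uniform and independent of $Z$. The observed regression $m^\circ(z,v)=\E[Y\mid Z=z,R=v]$ satisfies
\[
m^\circ=K_\mu m,\qquad (K_\mu m)(z,v)\equiv\E[m(z,V)\mid Z=z,R=v].
\]
The operator $K_\mu$ is a contraction on $L^1$, and it preserves $\int_0^1m(z,v)\,dv$.

Suppose that $X^*$ has no effect, so that $m(z,v)=a(v)$ for some function $a$. The error blurs ranks differently at different $z$. Hence $K_\mu a$ generally varies with $z$ and looks like a causal effect. We first determine which patterns can arise in this way.

\paragraph{Compatible Errors} For a finite measure $\psi$ on $\R$ with a finite second moment, let $\nu_\psi$ be the compound Poisson distribution with jump measure $\psi$, centered to have mean zero. Its variance is $\int b^2\psi(db)$, and its characteristic function has no zeros. Consider factorizations
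\begin{equation}\label{e:factor}
F_z=\nu_\Pi*N(0,\tau_0)*F^0_z\quad\text{for all }z,
\end{equation}
where $\Pi$ is such a measure, $\tau_0\ge0$, and the $F_z^0$ are absolutely continuous distributions.

\begin{assumption}\label{a:rich}
Equation \eqref{e:factor} holds, and either (a) the support of $\Pi$ is $\R$, or (b) $\tau_0>0$ and the support of $\Pi$ is infinite and bounded.
\end{assumption}

The mass of $\Pi$ can be arbitrarily small. Part (a) holds for every latent first stage if the actual error is infinitely divisible with a L\'evy measure of full support, as Laplace and logistic errors are. To see this, let $\Pi$ be the L\'evy measure multiplied by $\min(b^2,1)e^{-b^2}$. Part (b) covers Gaussian errors contaminated by rare small jumps.

\paragraph{Spurious Effects} Let $S(z)$ be the distribution $F_z$ recentered at its median. We call it the \emph{shape} at $z$. Thus $S(z)=S(z')$ exactly when $F_z$ and $F_{z'}$ are translates. For $h\in L^1$, let $\bar h(z,v)=\E[h(Z,v)\mid S(Z)=S(z)]$, and define the closed subspace
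\[
\cN=\Big\{h\in L^1:\ h=\bar h,\ \text{and }\int_0^1h(z,v)\,dv\text{ does not depend on }z\Big\}.
\]
Statements about such functions hold almost everywhere.

\begin{proposition}\label{p:span}
Suppose Assumption~\ref{a:rich} holds. Then $K_\mu a\in\cN$ for every compatible $\mu$ and every integrable $a=a(v)$. Conversely, for every sufficiently small $s>0$, the functions $K_{\nu_\psi}a$ with $0\le\psi\le s\Pi$ and $a$ a polynomial span a dense subspace of $\cN$.
\end{proposition}

The converse is the central step of the paper. A first order expansion in the error variance, as in Chesher (1991), gives one restriction on a weight that is orthogonal to all spurious effects. We expand to all orders in the jump measure. Two large jumps of opposite signs and nearly equal sizes then separate the smoothing of the regression from the distortion of the ranks. This shows that the weight is orthogonal to every product of translates of $F_z$. Such products determine a distribution up to translation, an idea related to Adler and Konheim (1962). This is why shapes appear in the result.

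\paragraph{Robust Estimands} Regression-based control variable estimands are linear in the outcome. They take the form
\[
T_\omega=\E[\omega(Z,R)\,Y],
\]
where $\omega$ may depend on the distribution of $(X,Z)$.

\begin{proposition}\label{p:sign}
Suppose Assumption~\ref{a:rich} holds, and let $\omega$ be bounded with $\langle\omega,1\rangle=0$.

(i) $T_\omega=0$ in every structure in which $g$ does not depend on $x$ if and only if $\bar\omega(z,v)$ does not depend on $v$.

(ii) If $\bar\omega$ depends on $v$, then $T_\omega<0$ in some structure with $Y=1\{\theta_0+\theta_1X^*+U>0\}$, $U\sim N(0,1)$, and $\theta_1>0$.
\end{proposition}

In part (ii), only the marginal distribution of $U$ is Gaussian. When $S$ is one-to-one, $\bar\omega=\omega$, and the condition in part (i) says that $T_\omega=\mathrm{Cov}(c(Z),Y)$ for some function $c$. This is the numerator of a linear IV estimand.

\paragraph{Identified Parameters} We now pass from particular estimands to identification by any method. Call a family of distribution functions $G_z$ \emph{ordered} if $G_z\ge G_{z'}$ and $G_z\ne G_{z'}$ whenever $z<z'$. For the latent first stage, this is the usual monotonicity and relevance of the instrument.

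\begin{assumption}\label{a:order}
$Z$ is scalar, the model contains only structures in which $F^*$ is ordered, and the family $F^0$ in \eqref{e:factor} is ordered.
\end{assumption}

The last requirement is automatic when $\nu_\Pi*N(0,\tau_0)$ is a convolution factor of the actual error. Define the reduced form and the within-shape contrasts by
\begin{align*}
\rho(z)&=\E[Y\mid Z=z]-\E[Y],\\
\Delta(z,v)&=\E[Y\mid Z=z,R=v]-\E[Y\mid S(Z)=S(z),R=v].
\end{align*}

\begin{proposition}[Main result]\label{p:main}
Suppose Assumptions~\ref{a:rich} and~\ref{a:order} hold, and let $\bar\sigma^2>0$ be arbitrary. A regular causal parameter is identified if and only if it is a function of $(\rho,\Delta)$. The function may depend on the distribution of $(X,Z)$.

If $S$ is one-to-one, such a parameter is identified if and only if it is a function of $\rho$ alone. In that case a weighted contrast is identified if and only if it equals $\mathrm{Cov}(c(Z),Y)$ in every structure, for some bounded function $c$.
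\end{proposition}

Both $\rho$ and $\Delta$ have a causal meaning. First, $\rho(z')-\rho(z)=\int[m(z',v)-m(z,v)]\,dv$. Second, if $S(z)=S(z')$, then $K_\mu$ acts in the same way at $z$ and $z'$, so
\begin{equation}\label{e:within}
\Delta(z',v)-\Delta(z,v)=\E[m(z',V)-m(z,V)\mid Z=z,R=v].
\end{equation}
This is a convex average of true effects, although its weights depend on the unknown $\mu$.

Whether $S$ is one-to-one is a property of the observed first stage. It suffices that the interquartile range of $X$ given $Z=z$ be strictly monotone in $z$. With a binary instrument, it suffices that the difference between the two quantile functions of $X$ not be constant. In that case none of the following is identified: the average effect on a proper subinterval of ranks, the gain from targeting, or the dispersion of effects.

\begin{remark}[On the scope of the result]\label{r:scope}
The proofs use only latent first stages that are convolutions of $F^0$ with a common distribution. Hence one can add to the model any restriction on the first stage that $F^0$ satisfies and that convolution preserves. Restrictions on the outcome equation are a different matter, since they can identify more parameters. The result also concerns point identification only. Bounds can be narrow when $\bar\sigma^2$ is small.
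\end{remark}

\section{Gaussian Measurement Errors}\label{s:gauss}

Assumption~\ref{a:rich} makes an infinite-dimensional family of errors compatible with the data. In the baseline model of EKZ the error is Gaussian, so only its variance is unknown. With a discrete instrument, this single unknown already leaves only finitely many moments.

\begin{proposition}\label{p:gauss}
Restrict the model to Gaussian errors, including $\delta_0$. Suppose that \eqref{e:factor} holds with $\Pi=0$ and $\tau_0>0$, that Assumption~\ref{a:order} holds, and that $Z$ takes $J+1\ge2$ values with distinct shapes. Then there are at most $J^2$ bounded weights $\omega_k$, determined by the distribution of $(X,Z)$, such that every identified regular causal parameter is a function of the $T_{\omega_k}$. For $J=1$, a regular causal parameter is identified if and only if it is a function of $\rho$.
\end{proposition}

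The reduced form accounts for $J$ of these moments. For $J\ge2$ we do not determine whether any others occur. The proof counts the derivatives that remain free in an overdetermined system, in the manner of Bol's bound on the rank of a planar web (Blaschke and Bol, 1938).

\section{Average Partial Effects and the Additive First Stage}\label{s:ape}

Let $Z\in\{0,1\}$ and $Y(z)=g(Q^*(z,V),U)$. The nonparametric counterpart of an average partial effect is the average slope
\[
\E\left[\frac{Y(1)-Y(0)}{Q^*(1,V)-Q^*(0,V)}\right].
\]
Suppose the model bounds the denominator below by a positive constant, and $F^0$ satisfies this bound. Convolution preserves the bound, so Remark~\ref{r:scope} applies. Suppose also that Assumption~\ref{a:rich} holds, or that the Gaussian factorization of Proposition~\ref{p:gauss} holds. Then \emph{the average slope is identified if and only if the first stage is additive.} If the shapes are equal, the denominator is constant and the average slope is the Wald estimand. If they differ, $\beta_0$ weights the effects by a nonconstant function of $v$, so it is not a function of $\rho$.

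Now consider the additive case. Let $X^*=\pi Z+V^*$ with $\pi>0$, let $Y$ be binary, and let the error be Gaussian with variance at most $\bar\sigma^2$. By \eqref{e:within}, control variable contrasts are true average effects, but the population they describe depends on the error. One would rather define the population in terms of $V^*$ alone.

To study this, we no longer hold the observed first stage fixed. Let the distribution $H$ of $V^*$ range over a class of absolutely continuous distributions that is closed under convolution with centered Gaussians. A \emph{weighting rule} assigns to each $H$ a function $w_H\ge0$ with $\int w_H\,dH=1$. Let $M_H(\lambda)=\int e^{\lambda x}H(dx)$.

\begin{proposition}\label{p:tilt}
In this model, $\beta=\E[w_H(V^*)(Y(1)-Y(0))]$ is identified if and only if, for every $H$,
\[
w_H(x)=\int\frac{e^{\lambda x}}{M_H(\lambda)}\,\kappa_H(d\lambda)\quad H\text{-a.e.},
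\]
where $\kappa_H$ is a probability measure on $\{\lambda:M_H(\lambda)<\infty\}$ that does not change when $H$ is convolved with a centered Gaussian. In that case
\begin{equation}\label{e:tilt}
\beta=\int\left(\frac{\E[Ye^{\lambda X}\mid Z=1]}{\E[e^{\lambda X}\mid Z=1]}-\frac{\E[Ye^{\lambda X}\mid Z=0]}{\E[e^{\lambda X}\mid Z=0]}\right)\kappa_H(d\lambda).
\end{equation}
\end{proposition}

Thus one can tilt the population toward high or low values of $V^*$ and obtain the average effect by reweighting the data. All of these weights are convex functions, so they cannot single out the middle of the distribution.

\section{Numerical Illustration}\label{s:num}

Spurious effects appear as soon as the Gaussian first stage is heteroskedastic. Let $Z\in\{0,1\}$, $X^*=\pi Z+s_Z\eta$, and $Y=1\{U>0\}$, where $(U,\eta)$ is standard bivariate normal with correlation $r$. The regressor has no effect. Let $\varepsilon\sim N(0,\sigma^2)$. The formula for normal orthant probabilities gives
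\[
\mathrm P(Y=1\mid Z=z,R>1/2)=\frac12+\frac{\arcsin\big(rs_z/\sqrt{s_z^2+\sigma^2}\big)}{2\arcsin 1}.
\]
Take $r=0.8$, $s_0=\sigma=1$, and $s_1=2$. The control variable method reports an effect of $6.2$ percentage points in the upper half of the ranks and $-6.2$ points in the lower half. The reduced form is correctly zero. The spurious effects disappear if $s_0=s_1$, $\sigma=0$, or $r=0$, so they come from the combination of nonadditivity, mismeasurement, and structural endogeneity.

\section{Conclusion}

With an unrestricted outcome equation, a monotone scalar instrument, and a first stage satisfying Assumption~\ref{a:rich}, the regular causal parameters that survive unknown classical measurement error are the functions of the reduced form and the within-shape contrasts. Additivity of the first stage is therefore a substantive assumption. When no two instrument values are related by a shift, going beyond the reduced form requires information on the error, restrictions on the outcome equation, or bounds.

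\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adler, R., and A. Konheim (1962): ``A Note on Translation Invariants,'' \emph{Proceedings of the American Mathematical Society}, 13, 425--428.

Adusumilli, K., and T. Otsu (2018): ``Nonparametric Instrumental Regression with Errors in Variables,'' \emph{Econometric Theory}, 34, 1256--1280.

Andrews, I., N. Barahona, M. Gentzkow, A. Rambachan, and J. Shapiro (2025): ``Structural Estimation under Misspecification: Theory and Implications for Practice,'' \emph{Quarterly Journal of Economics}, 140.

Angrist, J., K. Graddy, and G. Imbens (2000): ``The Interpretation of Instrumental Variables Estimators in Simultaneous Equations Models with an Application to the Demand for Fish,'' \emph{Review of Economic Studies}, 67, 499--527.

Angrist, J., and G. Imbens (1995): ``Two-Stage Least Squares Estimation of Average Causal Effects in Models with Variable Treatment Intensity,'' \emph{Journal of the American Statistical Association}, 90, 431--442.

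Blaschke, W., and G. Bol (1938): \emph{Geometrie der Gewebe}, Springer.

Blundell, R., and J. Powell (2003): ``Endogeneity in Nonparametric and Semiparametric Regression Models,'' in \emph{Advances in Economics and Econometrics}, vol.~2, Cambridge University Press.

Chesher, A. (1991): ``The Effect of Measurement Error,'' \emph{Biometrika}, 78, 451--462.

Evdokimov, K., I. Kalnina, and A. Zeleneev (2024): ``Marginal Effects for Probit and Tobit with Endogeneity,'' arXiv:2306.14862.

Goff, L. (2024): ``When Does IV Identification Not Restrict Outcomes?'' arXiv:2406.02835.

Hu, Y., and S. Schennach (2008): ``Instrumental Variable Treatment of Nonclassical Measurement Error Models,'' \emph{Econometrica}, 76, 195--216.

Hu, Y., J.-L. Shiu, and T. Woutersen (2016): ``Identification in Nonseparable Models with Measurement Errors and Endogeneity,'' \emph{Economics Letters}, 144, 33--36.

Imbens, G., and W. Newey (2009): ``Identification and Estimation of Triangular Simultaneous Equations Models without Additivity,'' \emph{Econometrica}, 77, 1481--1512.

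Kasy, M. (2011): ``Identification in Triangular Systems Using Control Functions,'' \emph{Econometric Theory}, 27, 663--671.

Kechris, A. (1995): \emph{Classical Descriptive Set Theory}, Springer.

Navjeevan, M., R. Pinto, and A. Santos (2023): ``Identification and Estimation in a Class of Potential Outcomes Models,'' arXiv:2310.05311.

Rudin, W. (1991): \emph{Functional Analysis}, 2nd ed., McGraw-Hill.

Schennach, S. (2007): ``Instrumental Variable Estimation of Nonlinear Errors-in-Variables Models,'' \emph{Econometrica}, 75, 201--239.

Song, S., S. Schennach, and H. White (2015): ``Estimating Nonseparable Models with Mismeasured Endogenous Variables,'' \emph{Quantitative Economics}, 6, 749--794.

Widder, D. (1963): ``The Role of the Appell Transformation in the Theory of Heat Conduction,'' \emph{Transactions of the American Mathematical Society}, 109, 121--134.\par}

\appendix
\numberwithin{equation}{section}
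\section{Appendix}

\subsection{Preliminaries}

We use three classical theorems.
\begin{itemize}
\item \emph{Wiener} (Rudin, 1991, Chapter 9). If a distribution $\lambda$ has a characteristic function without zeros, $w$ is bounded, and $\lambda*w=0$ a.e., then $w=0$ a.e.
\item \emph{Lusin--Souslin} (Kechris, 1995, Theorem 15.1). An injective Borel map between standard Borel spaces takes Borel sets to Borel sets.
\item \emph{Widder} (1963). Every nonnegative solution of $W_t+W_{xx}/2=0$ on $\R\times(0,\infty)$ equals $\int e^{\lambda x-\lambda^2t/2}\chi(d\lambda)$ for a unique positive measure $\chi$.
\end{itemize}

Under Assumption~\ref{a:rich}, put $\mu_s=\nu_{s\Pi}$ and $\cM_s=\{\nu_\psi:0\le\psi\le s\Pi\}$. In the setting of Proposition~\ref{p:gauss}, put $\mu_s=N(0,s)$ and $\cM_s=\{N(0,\tau):0\le\tau\le s\}$. In both cases, for small $s$, each $\mu\in\cM_s$ is compatible and is a convolution factor of $\mu_s$. Moreover, $F^\mu_z=\lambda*F_z^0$ for a distribution $\lambda$ of full support. This has two consequences, which apply in particular to $F=F^{\delta_0}$.

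First, $F_z^\mu$ has an a.e.\ positive density. Indeed, let $f_z^0$ be the density of $F^0_z$, and let $B$ have positive Lebesgue measure. The function $t\mapsto\int_Bf_z^0(x-t)\,dx$ is continuous, nonnegative, and not identically zero, so its integral against $\lambda$ is positive.

Second, under Assumption~\ref{a:order}, the same reasoning applied to $F^0_z-F^0_{z'}$ shows that $F^\mu_z(x)$ is strictly decreasing in $z$. Hence $Q^\mu(z,v)$ is strictly increasing in $z$.

\subsection{Proof of Proposition~\ref{p:span}}

If $F_{z'}$ is a translate of $F_z$, then $F^\mu_{z'}$ is the same translate of $F^\mu_z$, because the characteristic function of $\mu$ has no zeros. The distribution of $(V,R)$ given $Z=z$ therefore depends only on $S(z)$. Also $\int(K_\mu a)(z,v)\,dv=\int a$. Thus $K_\mu a\in\cN$.

For the converse we need a lemma. Let $e_1,\dots,e_n$ be the unit vectors of $\R^n$ and $\one$ their sum. For a function $D$ and a finite signed measure $P$ on $\R^n$, write $D[P]=\int D\,dP$. For $b\in\R$, define
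\[
A_b=\delta_{b\one}-\sum_j\delta_{be_j},\qquad B_b=\delta_{b\one}+\sum_j\delta_{be_j}.
\]
Multiplying out gives $A_{b+\lambda}*A_{-\lambda}=B_b+E_{b,\lambda}$, where
\[
E_{b,\lambda}=\sum_{i\ne j}\delta_{(b+\lambda)e_i-\lambda e_j}-\sum_j\delta_{(b+\lambda)\one-\lambda e_j}-\sum_j\delta_{(b+\lambda)e_j-\lambda\one}.
\]
Call $\max_jt_j-\min_jt_j$ the \emph{spread} of $t\in\R^n$. For $n\ge2$, the spread of every atom of $\delta_t*E_{b,\lambda}$ tends to infinity as $\lambda\to\infty$.

\begin{lemma}\label{l:sep}
Let $D$ be a symmetric function on $\R^n$, $n\ge2$. Suppose that

(a) $D[A_{b_1}*\dots*A_{b_k}]=0$ for all $k\ge0$ and all $b_1,\dots,b_k\in\R$, the empty product being $\delta_0$;

(b) $D[\delta_t*E_{b,\lambda}]\to0$ as $\lambda\to\infty$, for all $t$ and $b$.

\noindent Then $D=0$.
\end{lemma}

\noindent\emph{Proof.} We claim that $D[P]=0$ for every convolution product $P$ of $A$'s and $B$'s. Use induction on the number of $B$'s, starting from (a). We have
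\[
D[P*B_b]=D[P*A_{b+\lambda}*A_{-\lambda}]-D[P*E_{b,\lambda}].
\]
The first term is zero by the induction hypothesis. The second tends to zero by (b), because $P$ has finite support. This proves the claim.

Hence $D$ annihilates the algebra generated by the measures $P_b=\sum_j\delta_{be_j}=(B_b-A_b)/2$. Let $P(t_1,\dots,t_k)$ be the sum of $\delta_{t_1e_{j_1}+\dots+t_ke_{j_k}}$ over distinct $j_1,\dots,j_k$. Then
\[
P(t_1,\dots,t_k,b)=P(t_1,\dots,t_k)*P_b-\sum_{i\le k}P(t_1,\dots,t_i+b,\dots,t_k).
\]
By induction on $k$, all these measures belong to the algebra. By symmetry, $n!\,D(t)=D[P(t_1,\dots,t_n)]=0$.\hfill$\square$

\medskip
Now let $\omega$ be bounded, and suppose $\langle\omega,K_\mu a\rangle=0$ for all $\mu\in\cM_s$ and all polynomials $a$. We show that
\begin{equation}\label{e:goal}
\bar\omega(z,v)=c(z)\quad\text{for some $c$ with }\E[c(Z)]=0.
\end{equation}
This implies $\langle\omega,h\rangle=\langle\bar\omega,h\rangle=\E[c(Z)\int h(Z,v)\,dv]=0$ for all $h\in\cN$. The proposition then follows from the Hahn--Banach theorem.

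Put $w(z,x)=\omega(z,F_z(x))$. Given $Z$, let $X_1,X_2,\dots$ be independent draws from $F_Z$, and define
\[
C_n(t)=\E\, w\Big(Z,\max_{j\le n}(X_j+t_j)\Big),\qquad t\in\R^n.
\]
This function is bounded and symmetric. It is continuous because translation is continuous in $L^1(\R^n)$. If $\tau_0>0$, it is a bounded function convolved with a Gaussian density, and so it is real analytic.

\smallskip\noindent\emph{Step 1: $C_n$ satisfies condition (a) of the lemma.} Take $\mu=\nu_\psi$ and $a(v)=nv^{n-1}$, the density of the maximum of $n$ uniform variables. Then
\[
\langle\omega,K_\mu a\rangle=\E\,w\Big(Z,\varepsilon+\max_{j\le n}X_j^*\Big),
\]
where the $X_j^*$ are independent draws from $F_Z^\mu$. Centering shifts $\varepsilon$ and the $X_j^*$ by opposite amounts, so we can ignore it. Let $\Exp(\psi)=\sum_k\psi^{*k}/k!$ and $|\psi|=\psi(\R)$. Then $\mu=e^{-|\psi|}\Exp(\psi)$ and $F^\mu_z=e^{|\psi|}\Exp(-\psi)*F_z$. Substituting and dropping a positive factor gives
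\[
0=\int C_n(t_0\one+t)\,\Exp(\psi)(dt_0)\prod_{j=1}^n\Exp(-\psi)(dt_j)=C_n[\Exp(A_\psi)],
\]
where $A_\psi=\int A_b\,\psi(db)$.

Choose $b_1,\dots,b_k$ in the support of $\Pi$. Let $\psi_i$ be the restriction of $\Pi$ to a neighborhood of $b_i$, normalized to have mass one. The last display holds for $\psi=\sum_i\alpha_i\psi_i$ and all small $\alpha_i\ge0$. Its right side is an everywhere convergent power series in $\alpha$, so all its coefficients vanish. The coefficient of $\alpha_1\cdots\alpha_k$ is $C_n[A_{\psi_1}*\dots*A_{\psi_k}]$. Shrinking the neighborhoods gives $C_n[A_{b_1}*\dots*A_{b_k}]=0$.

Under Assumption~\ref{a:rich}(a), the $b_i$ are arbitrary. Under Assumption~\ref{a:rich}(b), the support of $\Pi$ has an accumulation point, and analyticity extends the identity to all $b_i$, one variable at a time.

\smallskip\noindent\emph{Step 2: $C_n=0$ for all $n$.} Let $t'$ be $t$ with a smallest coordinate deleted, and let $\ell$ be the spread of $t$. The deleted term changes the maximum only if it exceeds the term with the largest $t_j$. Hence
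\begin{equation}\label{e:far}
|C_n(t)-C_{n-1}(t')|\le2\sup|\omega|\;\mathrm P(X_1-X_2>\ell)\to0\quad\text{as }\ell\to\infty.
\end{equation}
Note that $C_1(0)=\langle\omega,1\rangle=0$. We apply Lemma~\ref{l:sep} with $n=2$ to
\[
D(t)=C_2(t)-\tfrac12\left[C_1(t_1)+C_1(t_2)\right].
\]
Each marginal of $A_b$ is $-\delta_0$. Thus the subtracted term integrates to $\pm C_1(0)=0$ against any product of $A$'s, and (a) follows from Step 1.

To check (b), observe from \eqref{e:far} that, as the spread grows,
\begin{equation}\label{e:inc}
2D(t)=C_1(\max_jt_j)-C_1(\min_jt_j)+o(1).
\end{equation}
The measure $\delta_{(p,q)}*E_{b,\lambda}$ has positive atoms at $(p+b+\lambda,q-\lambda)$ and $(p-\lambda,q+b+\lambda)$. It has negative atoms at
\[
(p+b,\,q+b+\lambda),\quad(p+b+\lambda,\,q+b),\quad(p+b,\,q-\lambda),\quad(p-\lambda,\,q+b).
\]
For large $\lambda$, the differences in \eqref{e:inc} have the same sum over the positive atoms as over the negative atoms, namely
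\[
C_1(p+b+\lambda)+C_1(q+b+\lambda)-C_1(p-\lambda)-C_1(q-\lambda).
\]
So (b) holds, and $D=0$.

Now \eqref{e:inc} gives $C_1(\lambda)-C_1(p)\to0$ as $\lambda\to\infty$, for every $p$. Hence $C_1$ is constant, so $C_1=0$ and $C_2=D=0$. Finally, let $n\ge3$ and suppose $C_{n-1}=0$. By \eqref{e:far}, $C_n$ satisfies (b), and the lemma gives $C_n=0$.

\smallskip\noindent\emph{Step 3: proof of \eqref{e:goal}.} Write $G=S(Z)$ for the random shape. It is a continuous, strictly increasing distribution function with median zero. Regard $\bar\omega$ as a function of $(G,v)$, and put $w_G(x)=\bar\omega(G,G(x))$. Conditioning on $G$ in the definition of $C_n$ gives
\[
\E\int w_G(x)\,d\Big[\prod_{j\le n}G(x-t_j)\Big]=0\quad\text{for all $n\ge1$ and }t\in\R^n.
\]
Replace $t$ by $t+b\one$ and average over $b\sim N(0,1)$. The identity then holds with $w_G$ replaced by $\tilde w_G=N(0,1)*w_G$, whose derivative is uniformly bounded. Subtracting two such identities and integrating by parts, we obtain
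\begin{equation}\label{e:poly}
\E\int\tilde w_G'(x)\,[G(x+1)-G(x)]\prod_{j\le k}G(x-t_j)\,dx=0\quad\text{for all }k\ge0.
\end{equation}
Since $\int[G(x+1)-G(x)]\,dx=1$, the expression $\tilde w'_G(x)[G(x+1)-G(x)]\,dx\,\mathrm P(dG)$ is a finite signed measure.

Encode shapes by their values at the rationals, and consider the Borel map
\[
(G,x)\mapsto\big(G(x-t)\big)_{t\in\mathbb Q}\in[0,1]^{\mathbb Q}.
\]
It is injective: its value determines the function $G(x+\cdot)$, whose median is $-x$. By \eqref{e:poly}, the image of the signed measure under this map annihilates all polynomials in the coordinates. The image is therefore zero by the Stone--Weierstrass theorem, and the measure itself is zero by the Lusin--Souslin theorem.

Since $G(x+1)>G(x)$, the function $\tilde w_G$ is constant for almost every $G$. By Wiener's theorem, so is $w_G$. Together with $\langle\omega,1\rangle=0$, this proves \eqref{e:goal}.\hfill$\square$

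\subsection{Proof of Proposition~\ref{p:sign}}

If $g$ does not depend on $x$, then $m=a(v)$ and $T_\omega=\langle\omega,K_\mu a\rangle$. If $\bar\omega$ does not depend on $v$, then \eqref{e:goal} holds, so $\omega$ annihilates $\cN$ and $T_\omega=0$.

Suppose that $\bar\omega$ depends on $v$. By the preceding proof, $\langle\omega,K_\mu a\rangle\ne0$ for some $\mu\in\cM_s$ and some polynomial $a$. Since $\langle\omega,1\rangle=0$, an affine transformation of $a$ makes this number negative and puts the values of $a$ in $[1/4,3/4]$. Let $\xi$ be an independent uniform variable. The structure with $Y=1\{a(V)-\xi>0\}$ has no effect and has $T_\omega<0$. This completes the proof of (i).

Let $\Gamma$ be the distribution function of $a(V)-\xi$, which is continuous, and let $\Phi$ be the standard normal distribution function. Put $U=\Phi^{-1}(\Gamma(a(V)-\xi))$ and $\theta_0=-\Phi^{-1}(\Gamma(0))$. Then $U\sim N(0,1)$. As $\theta_1\downarrow0$, the outcome $1\{\theta_0+\theta_1X^*+U>0\}$ converges almost surely to $1\{a(V)-\xi>0\}$. Part (ii) follows by dominated convergence.\hfill$\square$

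\subsection{Proof of Proposition~\ref{p:main}}

The next lemma also serves in the proof of Proposition~\ref{p:gauss}. Its main difficulty is that perturbed regression functions must take values in $I$.

\begin{lemma}\label{l:transfer}
Assume the setting of Proposition~\ref{p:main} or~\ref{p:gauss}, and let $\beta$ be an identified regular causal parameter. Then $\beta_\mu(m)=\beta_0(K_\mu m)$ in every structure. Further, let $\mathcal L$ be a subspace that lies in the closed span of $\{K_\mu a:\mu\in\cM_s,\ a\text{ bounded}\}$ for all small $s$. Then $\beta_0(m)=\beta_0(m')$ for all $I$-valued $m,m'\in L^1$ with $m'-m\in\mathcal L$.
\end{lemma}

\noindent\emph{Proof. Step 1: available structures.} Let $\mu\in\cM_s$. The map $(z,v)\mapsto(Q^\mu(z,v),v)$ is injective, so it has a Borel inverse $(z(x,v),v)$ on its range. Any conditional distribution of $Y$ given $(Z,V)$ can therefore be generated by \eqref{e:model}. Take $U=(V,\xi)$ with $\xi$ an independent uniform variable, and let $g(x,U)$ be the $\xi$-quantile of the desired distribution at $(z(x,V),V)$. Off the range, set $g=0$.

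Thus every $I$-valued $m\in L^1$ occurs with every $\mu\in\cM_s$. Taking $\mu=\delta_0$ and the distribution of $Y$ given $(Z,R)$, we see that every structure is observationally equivalent to one without error. The latter has regression function $m^\circ$. This proves the first claim.

\smallskip\noindent\emph{Step 2: a seminorm.} Fix $s$, and write $K=K_{\mu_s}$ and $\gamma(m)=\beta_0(Km)$. The functions $Kh$ with $h$ bounded are dense in $L^1$. Indeed, suppose a bounded $\omega$ annihilates them. Then $\int\omega(z,F_z(x+b))\,\mu_s(db)=0$ for a.e.\ $(z,x)$, because the latent density is positive. Wiener's theorem gives $\omega=0$.

Call $m\in L^1$ \emph{interior} if its values are bounded away from $\R\setminus I$. Interior functions form a convex set. For bounded $h$, let
\[
p(h)=\sup_{m\text{ interior}}\ \limsup_{t\to0}\frac{|\gamma(m+th)-\gamma(m)|}{|t|}\le L\|Kh\|.
\]
The function $t\mapsto\gamma(m+th)$ is Lipschitz. Integrating its derivative gives
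\begin{equation}\label{e:p}
|\gamma(m+h)-\gamma(m)|\le p(h)\quad\text{if $m$ and $m+h$ are interior.}
\end{equation}
Clearly $p(th)=|t|p(h)$. Applying \eqref{e:p} to two consecutive small steps shows that $p$ is subadditive. By density, there is a seminorm $q\le L\|\cdot\|$ on $L^1$ such that $q(Kh)=p(h)$ for bounded $h$.

\smallskip\noindent\emph{Step 3: $q$ vanishes on $\mathcal L$.} Let $\mu\in\cM_s$, and write $\mu_s=\mu'*\mu$. Adding the two independent errors in turn gives $K=K_\mu K'$, where $K'$ is the conditional expectation given $Z$ and the rank after the first addition. If $m$ is interior, so is $K'm$. For bounded $a=a(v)$ and small $t$, Step 1 and the definition of a causal parameter give
\[
\beta_0(Km+tK_\mu a)=\beta_\mu(K'm+ta)=\beta_\mu(K'm)=\gamma(m).
\]
Hence $|\gamma(m+th)-\gamma(m)|\le L|t|\,\|Kh-K_\mu a\|$ for small $t$, and so $q(Kh)\le L\|Kh-K_\mu a\|$. Letting $Kh\to K_\mu a$ gives $q(K_\mu a)=0$. The zero set of $q$ is a closed subspace, so it contains $\mathcal L$. Consequently $q\le L\,\mathrm{dist}(\cdot,\mathcal L)$.

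\smallskip\noindent\emph{Step 4: the limit.} For interior $m$ and $m'$, apply \eqref{e:p} with $h$ equal to $m'-m$ truncated at $\pm k$, and let $k\to\infty$. This gives
\begin{equation}\label{e:dist}
|\beta_0(K_{\mu_s}m')-\beta_0(K_{\mu_s}m)|\le L\,\mathrm{dist}\big(K_{\mu_s}(m'-m),\mathcal L\big).
\end{equation}
By continuity, \eqref{e:dist} holds for all $I$-valued $m,m'\in L^1$.

Under $\mu_s$, we have $\E|V-R|\to0$ as $s\to0$. In the Poisson case, ignore the centering, which does not affect ranks. Then $\mathrm P(\varepsilon\ne0)$ and $\sup|F_z-F_z^{\mu_s}|$ are both at most $s|\Pi|$, so $\E|V-R|\le2s|\Pi|$. In the Gaussian case, the latent densities are bounded by a constant $C$ for $s\le\tau_0/2$, so $\E|V-R|\le2C\sqrt s$.

Therefore $K_{\mu_s}h\to h$ for bounded $h$ that are uniformly Lipschitz in $v$. These functions are dense and the operators are contractions, so the convergence holds for all $h\in L^1$. Letting $s\to0$ in \eqref{e:dist} proves the lemma.\hfill$\square$

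\medskip
To prove the proposition, note that any function of $(\rho,\Delta)$ is identified. Conversely, two structures with the same $(\rho,\Delta)$ have observed regressions $m^\circ$ that differ by an element of $\cN$. By Proposition~\ref{p:span} and Lemma~\ref{l:transfer}, an identified regular causal parameter takes the same value in both.

If $S$ is one-to-one, then $\Delta=0$, and $\cN$ consists of all $h$ for which $\int h(z,v)\,dv$ is constant. For an identified weighted contrast, the weight $\omega_0$ at $\mu=\delta_0$ annihilates this space. Hence $\omega_0=c(z)$ with $\E[c(Z)]=0$, and the contrast equals $\langle\omega_0,m^\circ\rangle=\mathrm{Cov}(c(Z),Y)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:gauss}}

Let $\Omega_s$ be the space of bounded $\omega$ such that $\langle\omega,K_\mu a\rangle=0$ for all $\mu\in\cM_s$ and all bounded $a$. We show that $\dim\Omega_s\le J^2$.

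For $0<\tau<s$, let $f_z(x,\tau)$ and $Q_z(v,\tau)$ be the latent density and quantile function when $\varepsilon\sim N(0,\tau)$. Thus $f_z$ is the density of $N(0,\tau_0-\tau)*F^0_z$. For $\omega\in\Omega_s$, let $u_z(x,\tau)=\E[\omega(z,F_z(x+\varepsilon))]$. These functions are real analytic, and $f_z>0$. Suppressing $z$, they satisfy
\[
u_\tau=\tfrac12u_{xx},\qquad f_\tau=-\tfrac12f_{xx},\qquad Q_\tau=\frac{f_x}{2f}\Big|_{x=Q}.
\]
Define
\[
G_z(v,\tau)=\mathrm P(Z=z)\int_{-\infty}^{Q_z(v,\tau)}u_zf_z\,dx,\qquad\alpha_z(v,\tau)=\tfrac12f_z(Q_z(v,\tau),\tau)^2.
\]
Taking $a$ to be the indicator of $(0,v]$ gives $\sum_zG_z=0$.

We have $(uf)_\tau=\frac12(u_xf-uf_x)_x$. Locally uniformly in $\tau$, the function $u$ and its derivatives are bounded, while $f$ and its derivatives are dominated by integrable functions and vanish at infinity. Differentiating under the integral, we find that $\partial_\tau G_z$ is $\mathrm P(Z=z)$ times
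\[
\tfrac12(u_xf-uf_x)+ufQ_\tau=\tfrac12u_xf,
\]
evaluated at $x=Q$. Also $\partial_vG_z=\mathrm P(Z=z)u$ and $\partial_v^2G_z=\mathrm P(Z=z)u_x/f$ at that point. Hence
\begin{equation}\label{e:heat}
\partial_\tau G_z=\alpha_z\,\partial_v^2G_z.
\end{equation}

Fix $\tau_1\in(0,s)$. Since $\partial_vQ_z=(2\alpha_z)^{-1/2}$, the identity $\alpha_z(\cdot,\tau_1)=\alpha_{z'}(\cdot,\tau_1)$ would make $Q_z-Q_{z'}$ constant, and so would give $S(z)=S(z')$. By analyticity, there is a point $v_1$ at which the $J+1$ numbers $\alpha_z(v_1,\tau_1)$ are distinct. For $n\ge1$, let $\zeta_n\in\R^{J+1}$ have entries $\zeta_{n,z}=\partial_v^nG_z(v_1,\tau_1)$. Each $\zeta_n$ is linear in $\omega$.

Apply $\partial_v^{n-2j}\partial_\tau^j$ to $\sum_zG_z=0$ and use \eqref{e:heat}. The result is $\sum_z\alpha_z^j\,\partial_v^nG_z$ plus a linear combination of the derivatives $\partial_v^iG_z$ with $1\le i<n$. Thus, if $\zeta_1=\dots=\zeta_{n-1}=0$, then
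\[
\sum_z\alpha_z(v_1,\tau_1)^j\,\zeta_{n,z}=0,\qquad j=0,\dots,\lfloor n/2\rfloor.
\]
This Vandermonde system confines $\zeta_n$ to a space of dimension $\max(J-\lfloor n/2\rfloor,0)$. If all the $\zeta_n$ vanish, then $u_z(\cdot,\tau_1)=0$ by analyticity, and $\omega=0$ by Wiener's theorem. Therefore
\[
\dim\Omega_s\le\sum_{n\ge1}\max(J-\lfloor n/2\rfloor,0)=J+2\sum_{j=1}^{J-1}(J-j)=J^2.
\]

The spaces $\Omega_s$ grow as $s$ decreases, so they equal a single space $\Omega$ for all small $s$. Let the $\omega_k$ be a basis of $\Omega$, and let $\mathcal L=\{h:\langle\omega_k,h\rangle=0\text{ for all }k\}$. By the Hahn--Banach theorem, $\mathcal L$ satisfies the condition of Lemma~\ref{l:transfer}. Hence an identified regular causal parameter depends only on the numbers $\langle\omega_k,m^\circ\rangle=T_{\omega_k}$. Finally, $\Omega$ contains the $J$-dimensional space of mean zero functions of $z$, and it equals that space when $J=1$.\hfill$\square$

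\subsection{Proof of Proposition~\ref{p:tilt}}

Write $H_t=H*N(0,t)$. Suppose the weights have the stated form. By independence,
\[
\frac{\E[Ye^{\lambda X}\mid Z=z]}{\E[e^{\lambda X}\mid Z=z]}=\frac{\E[Y(z)e^{\lambda V^*}]}{M_H(\lambda)},
\]
which gives \eqref{e:tilt}. If the error has variance $\tau$, then $H_\tau$ is the distribution of $X$ given $Z=0$. Hence $\kappa_H=\kappa_{H_\tau}$ is known, and $\beta$ is identified.

Conversely, suppose $\beta$ is identified. Let $d$ be any measurable function with values in $[0,1]$, and let $0<\tau\le\bar\sigma^2$. As in Step 1 of Lemma~\ref{l:transfer}, there is a structure with $V^*\sim H$, error variance $\tau$, and $\E[Y(1)-Y(0)\mid V^*]=d(V^*)$. It is observationally equivalent to a structure without error whose first stage unobservable is $V^*+\varepsilon$ and whose conditional effect is $\E[d(V^*)\mid V^*+\varepsilon]$. Therefore
\[
\E[w_H(V^*)d(V^*)]=\E[w_{H_\tau}(V^*+\varepsilon)d(V^*)].
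\]
Since $d$ is arbitrary, $w_H=N(0,\tau)*w_{H_\tau}$, $H$-a.e. For $t>0$ the distribution $H_t$ has a positive density, so we can iterate to obtain
\begin{equation}\label{e:semi}
w_{H_t}=N(0,T-t)*w_{H_T}\quad H_t\text{-a.e., for all }0\le t<T.
\end{equation}

For each $t\in(0,T)$, the right side of \eqref{e:semi} is a Gaussian convolution of a nonnegative function and is finite a.e. It is therefore finite and smooth on $\R\times(0,T)$, and it solves $W_t+W_{xx}/2=0$. The solutions for different $T$ agree by \eqref{e:semi} and continuity. They define a nonnegative solution on $\R\times(0,\infty)$.

By Widder's theorem, $w_{H_t}(x)=\int e^{\lambda x-\lambda^2t/2}\chi(d\lambda)$ a.e.\ for $t>0$. By \eqref{e:semi}, this also holds $H$-a.e.\ for $t=0$. Put $\kappa_H=M_H\chi$, which is a probability measure because $\int w_H\,dH=1$. Replacing $H$ by $H_t$ multiplies $\chi$ by $e^{-\lambda^2t/2}$ and $M_H$ by $e^{\lambda^2t/2}$. Hence $\kappa_{H_t}=\kappa_H$.\hfill$\square$

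\end{document}
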